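# Near Minimaxity of Linear Estimators of a Bounded Normal Mean Vector under Arbitrary Known Covariance

Claude

*Autonomous unpublished manuscript*

A normal mean vector $\theta$ is to be estimated when the covariance matrix $\Sigma$ is known and $\theta$ lies in a compact convex set $B$. This paper determines the families of sets on which linear estimators are minimax up to a factor that depends on neither $\Sigma$ nor the dimension. Under the invariant loss $(\delta-\theta)'\Sigma^{-1}(\delta-\theta)$, the necessary and sufficient condition is a bound on the weak cotype 2 constant of the support function of $B$. If all quadratic losses are allowed and $B$ is symmetric, it is a bound on the type 2 constant of $B$. For rectangular bounds and invariant loss, an explicit linear estimator is within a factor 24 of minimax for every $\Sigma$ and every dimension, and no factor below $\pi/2$ holds for linear estimators in this generality.

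*AMS subject classifications:* primary 62C20; secondary 62H12, 46B07.

*Key words and phrases:* minimax, multivariate normal mean, linear estimator, zonoid, type, cotype.

## 1. INTRODUCTION

Let $X\sim N_p(\theta,\Sigma)$, where $\Sigma$ is known and $\theta$ belongs to a compact convex set $B$. For $\Sigma=I$, Berry [1] finds the exact minimax estimator when $B$ is a small ball, and observes that a rectangle can be treated one coordinate at a time. A general $\Sigma$ is handled there by passing to $\Sigma^{-1/2}X$, which corresponds to the *invariant loss* $(\delta-\theta)'\Sigma^{-1}(\delta-\theta)$. This succeeds when $B$ is an ellipsoid matched to $\Sigma$. A rectangle, however, becomes a skew parallelepiped, and the coordinatewise argument is lost. Since exact solutions are then unavailable, it is natural to ask for which $B$ a linear estimator remains close to minimax whatever $\Sigma$ may be.

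Several sufficient conditions are known. Pinsker [2] proves asymptotic minimaxity of linear estimators on ellipsoids. For $\Sigma=I$, Donoho, Liu, and MacGibbon [3] show that they lose at most a factor 1.25 on rectangles, and more generally on orthosymmetric quadratically convex sets. Orthosymmetry is usually destroyed by $\Sigma^{-1/2}$, and the general results which avoid it contain logarithmic factors. Javanmard and Zhang [4] treat symmetric polytopes, with a factor of order $\log p$ for a parallelepiped. Juditsky and Nemirovski [5] allow any covariance and quadratic loss on a class which includes intersections of concentric ellipsoids, again up to logarithmic factors. Neykov [6] determines the order of the minimax risk on every convex set, using a nonlinear estimator. In [7, Remark 2.3] he conjectures that on a symmetric set a linear projection estimator loses only a polynomial in the type 2 constant.

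The main results of this paper are conditions which are both necessary and sufficient. Let $\Lambda(B)$ be the supremum over $\Sigma$ of the ratio of the linear minimax risk to the minimax risk, under invariant loss. Let $\Lambda^*(B)$ be the supremum when the quadratic loss may also vary. Let $\omega(B)$ and $\kappa(B)$ be the weak cotype 2 and cotype 2 constants of the support function of $B$, as defined in Section 2. It is shown in Section 3 that, for every compact convex $B$ with more than one point,

$$\tfrac14\,\omega(B)\le\Lambda(B)\le1600\,\omega(B)^2,\qquad \kappa(B)^2\le\sup_n\Lambda(B^n)\le15\,\kappa(B)^2,$$

where $B^n$ is the Cartesian product. In particular, the logarithm for parallelepipeds is replaced by the constant 24 under invariant loss. For symmetric $B$, it is shown that $\Lambda^*(B)$ is bounded over a family of sets if and only if the type 2 constant is bounded. The conjecture of [7] follows. For rectangles $\Lambda^*$ has exact order $\log p$, so the choice of loss matters.

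The principal new step is Lemma 3.1, which bounds the minimax risk from below by the Gaussian width of an arbitrary linear image of $B$. It compares the information at two scales, in the spirit of the relation between global and local entropy in Yang and Barron [8]. The sufficiency of type 2 is the easiest part, and it follows the normal prior method of [2, 5]. Its necessity uses Pisier's $K$-convexity theorem [9].

## 2. PRELIMINARIES

Throughout, $B\subset R^p$ is compact and convex and has more than one point. It is called *symmetric* if $B=-B$ and $B$ has nonempty interior; it is then the unit ball of a norm $\|\cdot\|_B$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $g$ and $Z$ denote standard normal vectors.

Let the loss be $(\delta-\theta)'Q(\delta-\theta)$, with $\Sigma$ and $Q$ positive definite. An estimator of the form $c+LX$ is called linear. Write $\rho(B;\Sigma,Q)$ for the minimax risk and $\rho_L(B;\Sigma,Q)$ for the minimax risk among linear estimators. The arguments $\Sigma,Q$ are omitted when both equal $I$. Define

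$$\Lambda(B)=\sup_\Sigma\frac{\rho_L(B;\Sigma,\Sigma^{-1})}{\rho(B;\Sigma,\Sigma^{-1})},\qquad \Lambda^*(B)=\sup_{\Sigma,Q}\frac{\rho_L(B;\Sigma,Q)}{\rho(B;\Sigma,Q)} .$$

The first quantity can also be written as

$$\Lambda(B)=\sup_T\frac{\rho_L(TB)}{\rho(TB)},\tag{2.1}$$

where $T$ ranges over all linear maps into Euclidean spaces for which $TB$ is not a point. For invertible $T$ this is the transformation $T=\Sigma^{-1/2}$. In general both risks depend only on $T'T$, and $(T'T)^{1/2}$ is the limit of the invertible matrices $(T'T+\varepsilon I)^{1/2}$. In this limit $\rho_L$ is continuous, because nearly optimal linear estimators have bounded coefficients. Also $\rho$ is upper semicontinuous, because a bounded estimator has a continuous risk function. This proves (2.1).

Let $h_B(y)=\max_{\theta\in B}y'\theta$ be the support function, and let $w(B)=Eh_B(g)$ be the Gaussian width. Let $d_j(B)$ be the least $d$ such that $B$ lies within distance $d$ of an affine subspace of dimension at most $j$. The letter $Y$ denotes a random vector with mean zero and finite second moments, and $G_Y$ is a centered normal vector with the same covariance. Define $\omega(B)$, $\kappa(B)$ and, for symmetric $B$, $\tau(B)$ as the least constants such that

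$$\begin{aligned}
\sqrt{j+1}\;d_j(TB)&\le\omega(B)\,w(TB)&&\text{for all linear }T\text{ and all }j\ge0,\\
Eh_B(Y)&\le\kappa(B)\,Eh_B(G_Y)&&\text{for all }Y,\\
E\|G_Y\|_B^2&\le\tau(B)^2\,E\|Y\|_B^2&&\text{for all }Y.
\end{aligned}$$

Neither $\omega$ nor $\kappa$ increases when $B$ is replaced by a linear image.

The rectangular and spherical extensions of an interval used in [1] make sense for a general $B$. They are the product $B^n$ and, for symmetric $B$,

$$B^{[n]}=\Big\{(\theta_1,\dots,\theta_n):\sum_i\|\theta_i\|_B^2\le1\Big\}.$$

Summing the defining inequalities over the blocks gives $\kappa(B^n)=\kappa(B)$ and $\tau(B^{[n]})=\tau(B)$.

*Remark.* Let $B$ be symmetric. Then $\tau(B)$ is the Gaussian type 2 constant of $\|\cdot\|_B$. Up to absolute factors, $\kappa(B)$ and $\omega(B)$ are the cotype 2 and weak cotype 2 constants of the dual norm $h_B$; see [10]. Weak cotype was introduced by Milman and Pisier [11]. By their results, a bound on $\omega$ means that every $k$-dimensional linear image of $B$ has a further linear image, of dimension at least a fixed fraction of $k$, which lies between an ellipsoid and its double. The only comparison needed in the proofs is

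$$Eh_B(Y)^2\le\kappa(B)^2\,Eh_B(G_Y)^2.\tag{2.2}$$

To verify it, put $m^2=Eh_B(Y)^2$ and reweight the law of $Y$ by $h_B(Y)^2/m^2$. The vector $\pm mY/h_B(Y)$, with a random sign, then has the original covariance of $Y$, and $h_B$ takes the value $m$ on it. Hence $m\le\kappa(B)Eh_B(G_Y)$.

*Remark.* A *zonoid* is a set with $h_B(y)=y'c+\int|y'u|\,\lambda(du)$ for some finite measure $\lambda$ on the unit sphere. Rectangles, ellipsoids, and their products and linear images are zonoids. Since $E|Y'u|\le\sqrt{\pi/2}\,E|G_Y'u|$, every zonoid has $\kappa^2\le\pi/2$. For an interval, $Y=\pm1$ gives equality.

Three elementary risk bounds will be used. First, for a covariance matrix $\Gamma$, let

$$r(\Gamma)=\min_L\operatorname{tr}Q\{(I-L)\Gamma(I-L)'+L\Sigma L'\}=\operatorname{tr}Q\{\Gamma-\Gamma(\Gamma+\Sigma)^{-1}\Gamma\}$$

be the Bayes risk of the prior $N(0,\Gamma)$. This function is increasing and concave, and $r(0)=0$. Averaging the risk of a linear estimator gives

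$$\rho_L(B;\Sigma,Q)\ge\max\{r(\Gamma):\Gamma\text{ is the covariance of a prior on }B\}.\tag{2.3}$$

For symmetric $B$ equality holds, by the minimax theorem applied to $L$ and to $\Gamma\in\operatorname{conv}\{\theta\theta':\theta\in B\}$.

Second, let $\delta$ be the *truncated estimator*, the point of $B$ nearest to $X$ in the norm defined by $Q$. It is a Lipschitz function of $X$, and its loss is at most $(X-\theta)'Q(\delta-\theta)$. Therefore

$$\max_{\theta\in B}R(\theta,\delta)\le Eh_B(Q\Sigma^{1/2}g),\tag{2.4}$$

where $R$ denotes the risk function. In particular, $\rho(B)\le w(B)$.

Third,

$$\min_{j\ge0}\{j+d_j(B)^2\}\le4\rho_L(B).\tag{2.5}$$

Indeed, $c+LX$ has risk $\|(I-L)\theta-c\|^2+\|L\|_F^2$. Let $W$ be spanned by the right singular vectors of $I-L$ with singular value less than $1/2$. The second term is at least $(\dim W)/4$. The first is at least one quarter of the squared distance from $\theta$ to a fixed translate of $W$.

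The linear estimator to be studied is defined as follows, for $\Sigma=Q=I$. Choose a prior $\pi_0$ on $B$, with mean $\mu$ and covariance $\Gamma$, which maximizes $\det(I+\Gamma)$. Put

$$L=\Gamma(I+\Gamma)^{-1},\qquad \nu=\operatorname{tr}L>0,\qquad \delta_B(X)=\mu+L(X-\mu).$$

Mixing $\pi_0$ with a point mass of weight $t$ at $\theta$ changes the covariance to $(1-t)\Gamma+t(1-t)(\theta-\mu)(\theta-\mu)'$. Differentiating the log determinant at $t=0$, as in Kiefer and Wolfowitz [12], gives

$$(\theta-\mu)'(I-L)(\theta-\mu)\le\nu\qquad\text{for all }\theta\in B.\tag{2.6}$$

The left side has mean $\nu$ under $\pi_0$, so equality holds $\pi_0$-almost surely. The eigenvalues of $L$ lie in $[0,1)$, and hence

$$\max_{\theta\in B}R(\theta,\delta_B)\le\nu+\operatorname{tr}L^2\le2\nu.\tag{2.7}$$

## 3. MAIN RESULTS

The upper bounds on $\Lambda$ rest on Lemma 3.1. Lemmas 3.2 and 3.3 are used for the lower bounds.

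**LEMMA 3.1.** *Let $A$ be a matrix with $p$ columns, and suppose that for some $\mu$ and $s$, $\|A(\theta-\mu)\|\le s$ for all $\theta\in B$. Then, for $0<\eta<1$,*

$$(1-\eta)\,w(AB)\le\sqrt{\rho(B)}\,\Big(\|A\|_F+s\sqrt{2\log(1/\eta)}\Big).$$

*Proof.* Write $\rho=\rho(B)$, and let $\mathcal I$ denote mutual information. For a bounded random vector $\xi$ independent of $Z$, put $J(\xi)=\mathcal I(\xi;\xi+Z)$. Let $J^*<\infty$ be the supremum of $J$ over random vectors with values in $B$. Fix $\varepsilon>0$ and choose such a $\xi$ with $J(\xi)\ge J^*-\varepsilon$.

The identity of Guo, Shamai, and Verdú [13] states that

$$\frac{d}{dt}J(t\xi)=\frac1t\,E\|t\xi-E(t\xi\mid t\xi+Z)\|^2 .$$

For $0<t\le1$, convexity places $t\xi$ in a translate of $B$. The expectation on the right is therefore a Bayes risk which does not exceed $\rho$. Integration over $[\eta,1]$ gives

$$J(\eta\xi)\ge J^*-\varepsilon-\rho\log(1/\eta).\tag{3.1}$$

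Take $g$ independent of $(\xi,Z)$, and let $x(g)$ be a measurable maximizer of $g'Ax$ over $x\in B$. Consider the prior and observation

$$\theta=(1-\eta)x(g)+\eta\xi\in B,\qquad X=\theta+Z .$$

Given $g$, the vector $\theta$ is a translate of $\eta\xi$, so $\mathcal I(\theta;X\mid g)=J(\eta\xi)$. Since $g$ and $X$ are independent given $\theta$, the chain rule and (3.1) give

$$\mathcal I(g;X)=J(\theta)-J(\eta\xi)\le\varepsilon+\rho\log(1/\eta).$$

A distribution with mean $m$ has Kullback–Leibler divergence at least $\|m\|^2/2$ from the standard normal distribution. Applied to the conditional law of $g$, this yields

$$E\|E(g\mid X)\|^2\le2\varepsilon+2\rho\log(1/\eta).\tag{3.2}$$

The posterior mean $\hat\theta=E(\theta\mid X)$ lies in $B$ and satisfies $E\|\theta-\hat\theta\|^2\le\rho$. Because $g$ is centered and independent of $\xi$,

$$(1-\eta)\,w(AB)=E\,g'A\theta=E\,(A'g)'(\theta-\hat\theta)+E\{E(g\mid X)'A(\hat\theta-\mu)\}.$$

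By the Cauchy–Schwarz inequality the first term is at most $\|A\|_F\sqrt\rho$. By (3.2) the second is at most $s\sqrt{2\varepsilon+2\rho\log(1/\eta)}$. Let $\varepsilon\to0$. ∎

For $x\in R^q$ and a given $\gamma>0$, let $x^\circ$ be obtained by setting to zero the coordinates of $x$ which exceed $\gamma$ in absolute value. Let $e_1,\dots,e_q$ be the coordinate vectors.

**LEMMA 3.2.** *Let $a,b,\gamma,M>0$ be fixed. For each $q$, let $D_q\subset R^q$ contain $ae_1,\dots,ae_q$, and suppose that $\|x\|\le M$ and $\|x^\circ\|\le b$ on $D_q$. Take $\Sigma=Q=I$ and $t=q^{1/4}$. As $q\to\infty$, some prior on $tD_q$ has covariance $\Gamma$ with $r(\Gamma)\ge(1-o(1))t^2a^2$, and some Lipschitz estimator has maximum risk at most $(1+o(1))t^2b^2$ on $tD_q$.*

*Proof.* The uniform prior on the points $tae_j$ has $q-1$ covariance eigenvalues equal to $t^2a^2/q$, and one equal to zero. Thus $r(\Gamma)=(q-1)t^2a^2/(q+t^2a^2)$.

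Soft thresholding at $\sqrt{2\log q}$ has risk at most $\min\{\vartheta^2+1/q,\ 1+2\log q\}$ in a coordinate with mean $\vartheta$; see [14]. At most $M^2/\gamma^2$ coordinates of a point of $D_q$ exceed $\gamma$ in absolute value. The total risk is therefore at most $t^2b^2+1+(M/\gamma)^2(1+2\log q)$. ∎

**LEMMA 3.3.** *Let $B$ be symmetric and let $V$ be a subspace. Consider the estimation problem on $V$ with covariance $\Sigma_0$, loss matrix $Q_0$, and corresponding function $r_0$. Suppose that a Lipschitz estimator $\delta_0$ has risk at most $R_0$ on $2(B\cap V)$. Suppose also that $\Gamma_0$ is the covariance of a random vector in $V$, and that $\Gamma_0\preceq\Gamma$ for the covariance $\Gamma$ of some prior on $B$. Then*

$$\Lambda^*(B)\ge r_0(\Gamma_0)/R_0 .$$

*Proof.* On $V\oplus V^\perp$ take $\Sigma=\Sigma_0\oplus\varepsilon I$ and $Q=Q_0\oplus I$. By (2.3) and the monotonicity of $r$, the linear minimax risk is at least $r_0(\Gamma_0)$.

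Let $P$ and $P^\perp$ be the orthogonal projections onto $V$ and $V^\perp$, and let $N=X-\theta$. Using only $P^\perp X$, choose $\tilde\theta\in B$ measurably so that $P^\perp\tilde\theta$ is the point of $P^\perp B$ nearest to $P^\perp X$. Then $u=\theta-\tilde\theta$ lies in $2B$, and $\|P^\perp u\|\le\|P^\perp N\|$. Let $u_0$ be the point of $2(B\cap V)$ nearest to $u$. By compactness, $\|u-u_0\|\le\psi(\|P^\perp N\|)$, where $\psi$ is bounded, does not depend on $\theta$, and tends to zero at zero.

The estimator $\tilde\theta+\delta_0(P(X-\tilde\theta))$ has error $\delta_0(Pu+PN)-u$. This differs from $\delta_0(u_0+PN)-u_0$ by at most a constant times $\psi(\|P^\perp N\|)$. Since $PN$ is independent of $u_0$, the maximum risk is at most $R_0+o(1)$ as $\varepsilon\to0$. ∎

**THEOREM 3.1.** *For every compact convex set $B$ with more than one point,*

$$\tfrac14\,\omega(B)\le\Lambda(B)\le1600\,\omega(B)^2 .$$

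*Thus, under invariant loss, linear estimators are minimax up to a common factor over a family of such sets and all known covariance matrices if and only if $\omega$ is bounded on the family.*

*Proof.* Fix $T$ and $j$ with $d_j(TB)>0$, and rescale $T$ so that $d_j(TB)^2=j+1$. Then $i+d_i(TB)^2\ge j+1$ for every $i$. By (2.4) and (2.5),

$$\frac{\rho_L(TB)}{\rho(TB)}\ge\frac{j+1}{4w(TB)}=\frac{\sqrt{j+1}\,d_j(TB)}{4w(TB)} .$$

The last expression is unchanged by the rescaling, so (2.1) gives the lower bound.

Since $\omega(TB)\le\omega(B)$, it remains to prove that $\rho_L(B)\le1600\,\omega(B)^2\rho(B)$. Let $\pi_0,\mu,L,\nu$ be as in Section 2, and put $n=\lceil\nu\rceil$. Draw $\theta_1,\dots,\theta_n$ independently from $\pi_0$, and set

$$x_i=(I-L)^{1/2}(\theta_i-\mu),\qquad S=\frac1n\sum_{i=1}^n x_ix_i' .$$

Each $x_i$ has covariance $L$, and $\|x_i\|^2=\nu$ almost surely. Therefore

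$$E\operatorname{tr}S^2=\nu^2/n+(1-1/n)\operatorname{tr}L^2\le2\nu .$$

Fix a realization with $\operatorname{tr}S=\nu$ and $\operatorname{tr}S^2\le2\nu$. Let $P$ be the orthogonal projection onto the span of the $x_i$, and let $A=P(I-L)^{1/2}$.

Put $j=\lfloor\nu/8\rfloor$, so that $j+1\ge n/8$. If $W$ is a linear subspace of dimension at most $j$, with orthogonal projection $P_W$, then

$$\frac1n\sum_i\operatorname{dist}(x_i,W)^2=\nu-\operatorname{tr}SP_W\ge\nu-\sqrt{2\nu j}\ge\nu/2 .$$

The set $A(B-\mu)$ contains the $x_i$ and the origin. If it lies within $d$ of a translate of $W$, it therefore lies within $2d$ of $W$. Hence $d_j(AB)^2\ge\nu/8$, and

$$\omega(B)\,w(AB)\ge\sqrt{n\nu}/8 .$$

On the other hand, $\|A\|_F\le\sqrt n$, and $\|A(\theta-\mu)\|\le\sqrt n$ on $B$ by (2.6). Since $\sqrt{2\log5}<1.8$, Lemma 3.1 with $\eta=1/5$ gives $w(AB)\le3.5\sqrt{n\rho(B)}$. Consequently $\nu\le784\,\omega(B)^2\rho(B)$, and (2.7) completes the proof. ∎

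When products are included, the ratio is determined up to an absolute factor.

**THEOREM 3.2.** *Let $B$ be a compact convex set with more than one point. For $\Sigma=Q=I$, the maximum risk of $\delta_B$ is at most $15\,\kappa(B)^2\rho(B)$. Moreover,*

$$\kappa(B)^2\le\sup_n\Lambda(B^n)\le15\,\kappa(B)^2 .$$

*Proof.* Write $\kappa=\kappa(B)$. Let $\ell$ be the largest eigenvalue of $L$, and let $A=(L-L^2)^{1/2}$. For $\theta\sim\pi_0$, the vector $Y=(I-L)(\theta-\mu)$ has mean zero and covariance $A^2$. Thus

$$\nu=E\,Y'\theta\le Eh_B(Y)\le\kappa\,Eh_B(Ag)=\kappa\,w(AB).\tag{3.3}$$

By (2.6), $\|A(\theta-\mu)\|^2\le\ell\nu$ on $B$. Define $z\in[0,1]$ by $\|A\|_F^2=\nu-\operatorname{tr}L^2=z^2\nu$. Lemma 3.1 and (3.3) give

$$\nu\le\kappa^2\rho(B)\,\frac{\big(z+\sqrt{2\ell\log(1/\eta)}\,\big)^2}{(1-\eta)^2}.\tag{3.4}$$

By (2.7), the maximum risk of $\delta_B$ is at most $(2-z^2)\nu$. Take $\eta=1/5$ and use $\ell\le1$. On $[0,1]$, the function $(2-z^2)(z+1.8)^2$ is largest where $2z^2+1.8z=2$, and its value there is less than $9.5$. Since $9.5/0.64<15$, the first assertion follows. Applying it to the sets $TB^n$ gives the upper bound on $\Lambda(B^n)$.

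For the lower bound, fix $Y$, put $a=Eh_B(Y)$, and choose any $b>Eh_B(G_Y)$. It suffices to show that $\sup_n\Lambda(B^n)\ge a^2/b^2$ when $a>0$. By approximation in $L^2$, it may be assumed that $Y$ takes finitely many values, say $k$. Let $Y_1,\dots,Y_q$ be independent copies of $Y$, and define

$$D_q=\big\{(E\,Y_1'\xi,\dots,E\,Y_q'\xi):\ \xi\text{ is a }B\text{-valued function of }Y_1,\dots,Y_q\big\}.$$

This is a linear image of $B^n$ with $n=k^q$, and its support function is

$$h_{D_q}(x)=Eh_B\Big(\sum_jx_jY_j\Big).$$

The right side is at most $M\|x\|$, with $M$ independent of $q$. If $\xi$ is a function of $Y_j$ alone which maximizes $Y_j'\xi$, the resulting point of $D_q$ is $ae_j$.

By the Lindeberg central limit theorem and uniform integrability, there is $\gamma_0>0$, independent of $q$, such that $h_{D_q}(x)\le b\|x\|$ whenever $\max_j|x_j|\le\gamma_0\|x\|$. Take $\gamma=\gamma_0b$. If some $x\in D_q$ had $\|x^\circ\|>b$, this bound would apply to $x^\circ$ and give

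$$\|x^\circ\|^2=x'x^\circ\le h_{D_q}(x^\circ)\le b\|x^\circ\|,$$

a contradiction. Lemma 3.2 therefore applies, and (2.1) and (2.3) give the result. ∎

*Remark.* Since $z^2\ge1-\ell$, the choice $\eta=\ell$ in (3.4) replaces 15 by

$$(1+\ell)\big(1+\sqrt{2\ell\log(1/\ell)}\,\big)^2/(1-\ell)^2,$$

which tends to 1 as $\ell\to0$. For symmetric $B$, the vector $Y$ in the lower bound may be taken symmetric. Then $tD_q$ is invariant under signed permutations, and by concavity it has an optimal prior with $\Gamma$ proportional to $I$. For this prior $\ell\le M^2/\sqrt q$. Thus, among linear images of the products of a symmetric $B$, the factor $\kappa(B)^2$ is exact in the limit $\ell\to0$.

For rectangular bounds, the optimization over priors can be replaced by a convex program in a single matrix.

**COROLLARY 3.1.** *Let $X\sim N_p(\theta,\Sigma)$ with $\Sigma$ known and positive definite, let $|\theta_i|\le m_i$ with $m_i>0$, and let $\rho$ be the minimax risk under invariant loss. Let $\Delta$ maximize $\det(\Sigma+\Delta)$ among nonnegative definite matrices with diagonal $(m_1^2,\dots,m_p^2)$. Then*

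$$\delta(X)=\Delta(\Sigma+\Delta)^{-1}X$$

*has maximum risk at most $24\rho$, and $\nu=\operatorname{tr}\Delta(\Sigma+\Delta)^{-1}$ satisfies $\nu/20\le\rho\le2\nu$. No constant less than $\pi/2$ can replace 24 for all $p$ and $\Sigma$, whichever linear estimator is used.*

*Proof.* After transformation by $\Sigma^{-1/2}$, the parameter set is $B=T[-1,1]^p$, where $T=\Sigma^{-1/2}\operatorname{diag}(m_i)$. The matrix $\Gamma=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ maximizes $\det(I+\Gamma)$ over the convex set of matrices $TCT'$ with $C$ a correlation matrix. This set contains $\theta\theta'$ for every vertex $\theta$ of $B$. The first order condition therefore gives (2.6) at the vertices, and hence on $B$, with $\mu=0$ and $L=\Gamma(I+\Gamma)^{-1}$. Inequality (2.7) follows as before.

Let $t_i$ be the columns of $T$, and let $\zeta\sim N(0,C)$ for the optimal $C$. The vector $Y=(I-L)T\zeta$ has covariance $A^2=L-L^2$, so

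$$\nu=E\,Y'T\zeta=\sum_iE\,\zeta_i\,t_i'Y\le\sum_i\|At_i\|=\sqrt{\pi/2}\;w(AB).$$

This is (3.3) with $\kappa^2=\pi/2$, and the proof of Theorem 3.2 continues unchanged. The constants come from $15\pi/2<24$ and $3.5^2\pi/2<20$. The last assertion is the lower bound of Theorem 3.2 for $B=[-1,1]$. ∎

*Remark.* For diagonal $\Sigma$, Hadamard's inequality gives $\Delta=\operatorname{diag}(m_i^2)$, and $\delta$ is the linear minimax estimator of [3]. The corollary shows that the factor 1.25 of [3] does not extend to correlated errors. The relaxation to correlation matrices and the number $\pi/2$ are familiar from the little Grothendieck inequality; see Nesterov [15].

The next theorem allows the loss to be unrelated to the covariance.

**THEOREM 3.3.** *There is a nondecreasing finite function $F$, independent of the dimension, such that every symmetric $B$ satisfies*

$$\Lambda^*(B)\le\tfrac{81}{4}\,\tau(B)^2\qquad\text{and}\qquad\tau(B)\le F(\Lambda^*(B)).$$

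*Thus $\Lambda^*$ is bounded on a family of symmetric sets if and only if $\tau$ is. Moreover,*

$$\tfrac14\,\tau(B)^2\le\sup_n\Lambda^*(B^{[n]})\le\tfrac{81}{4}\,\tau(B)^2 .$$

*Proof.* Fix $\Sigma$ and $Q$, and let $\Gamma$ attain equality in (2.3). Put $t=4/(27\tau(B)^2)\le1$ and take $\theta\sim N(0,t\Gamma)$. Then

$$P(\theta\notin B)\le E\|\theta\|_B^2\le4/27 .$$

By concavity, the Bayes risk $v=r(t\Gamma)$ is at least $t\rho_L(B;\Sigma,Q)$. The loss $U_0$ of the posterior mean is a nonnegative quadratic form in a centered normal vector independent of $X$, so $EU_0=v$ and $EU_0^2\le3v^2$.

Anderson's inequality [16] states that shifting a centered normal vector cannot increase the probability of a symmetric convex set. Applied given $X$, it shows that the loss $U$ of any estimator is stochastically at least $U_0$. Since $\min(u,s)\ge u-u^2/(4s)$ for $s>0$, the maximum risk of that estimator on $B$ is at least

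$$E\,U1_{\{\theta\in B\}}\ge E\min(U,s)-\frac{4s}{27}\ge v-\frac{3v^2}{4s}-\frac{4s}{27}.$$

For $s=9v/4$ the right side is $v/3$. This proves the upper bound for $B$, and hence for $B^{[n]}$.

For the converse, it will first be shown that

$$\kappa(B\cap V)\le4\Lambda^*(B)\qquad\text{for every nonzero subspace }V.\tag{3.5}$$

Write $D=B\cap V$, and let $Y$ be a mean zero vector in $V$. By approximation and a change of coordinates in $V$, it may be assumed that $Y$ has identity covariance. Let $\xi\in D$ maximize $Y'\xi$, and let $\Gamma_0$ be the covariance of $\xi$. The Cauchy–Schwarz inequality in an eigenbasis of $\Gamma_0$ gives $Eh_D(Y)\le\operatorname{tr}\Gamma_0^{1/2}$.

Choose $\Sigma_0=\Gamma_0+\varepsilon I$ and $Q_0=\Sigma_0^{-1/2}$. As $\varepsilon\to0$, $r_0(\Gamma_0)$ tends to $\frac12\operatorname{tr}\Gamma_0^{1/2}$. By (2.4), the truncated estimator on $2D$ has risk at most $2Eh_D(g)$. Lemma 3.3 now gives $\Lambda^*(B)\ge Eh_D(Y)/(4Eh_D(g))$, which is (3.5).

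For the unit ball of $\ell_1^n$, taking $Y$ uniform on the points $\pm\sqrt n\,e_j$ shows that $\kappa\ge\{n/(2\log2n)\}^{1/2}$. Choose $n$ so that this number exceeds $8\Lambda^*(B)$. By (3.5), no subspace of $(R^p,\|\cdot\|_B)$ is within Banach–Mazur distance 2 of $\ell_1^n$.

Pisier's theorem [9] states that the $K$-convexity constant of such a space is bounded in terms of $n$ alone. Consequently its type 2 constant is at most $C(n)$ times the cotype 2 constant of its dual; see also [10, 17]. By (2.2), and (3.5) with $V=R^p$, the latter constant is at most $4\Lambda^*(B)$. This gives the function $F$.

Finally, let $Y$ take $k$ values and satisfy $E\|Y\|_B^2=1$. Choose any $b>(E\|G_Y\|_B^2)^{-1/2}$, and for independent copies $Y_j$ define

$$D_q=\Big\{x\in R^q:\ E\Big\|\sum_jx_jY_j\Big\|_B^2\le1\Big\}.$$

List the values of $\sum_jx_jY_j$ on the $n=k^q$ outcomes, each multiplied by the square root of its probability. This linear injection identifies $D_q$ with a section of $B^{[n]}$ by a subspace. The sets $D_q$ are uniformly bounded and contain the $e_j$. By Jensen's inequality, $x\in D_q$ implies $x^\circ\in D_q$.

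The central limit theorem and uniform integrability give $\gamma_0>0$ such that $E\|\sum_jx_jY_j\|_B^2\ge\|x\|^2/b^2$ whenever $\max_j|x_j|\le\gamma_0\|x\|$. With $\gamma=\gamma_0b$, it follows as before that $\|x^\circ\|\le b$ on $D_q$. Use Lemma 3.2 for $D_q$ to obtain a prior, and for $2D_q$ to obtain an estimator. Lemma 3.3, in the coordinates $q^{1/4}x$, then gives $\sup_n\Lambda^*(B^{[n]})\ge1/(4b^2)$. Since $1/b$ can be made arbitrarily close to $\tau(B)$, the proof is complete. ∎

*Remark.* For symmetric $B$, Theorem 3.3 and (2.5) give

$$\min_j\{j+d_j(B)^2\}\le81\,\tau(B)^2\rho(B).$$

The left side is the maximum risk of the best orthogonal projection estimator, and $\tau(B)$ is at most the Rademacher type 2 constant. Other noise levels follow by scaling, so this proves the conjecture in [7, Remark 2.3].

**COROLLARY 3.2.** *There are absolute constants $c,C>0$ such that, for $p\ge2$,*

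$$c\log p\le\Lambda^*([-1,1]^p)\le C\log p .$$

*Proof.* The usual bound on the maximum of $p$ normal variables shows that $\tau([-1,1]^p)^2$ is at most a constant times $\log p$. This gives the upper bound.

Since $\Lambda^*\ge1$, it may be assumed for the lower bound that $k=\lfloor\log_5p\rfloor\ge1$. Choose unit vectors $u_1,\dots,u_p\in R^k$ which include a $1/2$-net of the unit sphere. Let $V$ consist of the vectors $(u_i'x)_{i\le p}$, use $x$ as the coordinate on $V$, and take $\Sigma_0=Q_0=I$. On $[-1,1]^p\cap V$ one has $\|x\|\le2$, so the estimator $\delta_0=0$ allows $R_0=16$.

The prior $\theta_i=\operatorname{sign}(u_i'g)$ has covariance at least that of its linear regression on $g$. This regression is $\sqrt{2/\pi}\,(u_i'g)_{i\le p}$, which lies in $V$ and has covariance $\Gamma_0=(2/\pi)I$ in the coordinate $x$. Thus $r_0(\Gamma_0)=2k/(\pi+2)$, and Lemma 3.3 gives $\Lambda^*\ge k/48$. ∎

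## 4. COMMENTS

Since $T$ in (2.1) may be singular, Theorem 3.2 applies to normal linear regression under prediction loss with any fixed design. In particular, the factor 24 holds whenever the coefficient vector is restricted to a zonoid. It also holds for estimating the values of a function on $[0,1]$ at arbitrary design points, when bounds are given for $\sup|f^{(r)}|$ and for $|f^{(i)}(0)|$, $i<r$, because Taylor's formula exhibits the set of mean vectors as a zonoid. The trace norm has cotype 2 with an absolute constant [18]. Hence linear estimators of a mean matrix bounded in operator norm are also minimax up to an absolute factor, under invariant loss and any known covariance of the entries.

The noiseless counterpart of the upper bound in Theorem 3.3 is Maurey's theorem [19], which extends Hilbert space valued operators from subspaces of type 2 spaces. The converse given here uses the noise, whose covariance in the proof of (3.5) is matched to that of the prior.

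Two quantitative questions are left open. The function $F$ comes from Pisier's theorem, and no polynomial bound for it is claimed. For rectangular bounds under invariant loss, the best constant has only been located between $\pi/2$ and 24. The remark after Theorem 3.2 suggests that it equals $\pi/2$, but this has been proved only in the limit $\ell\to0$.
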